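# Minimax Regret of Bandit LQG and LQR below √T

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a known linear system with adversarial costs and bandit feedback. The best known regret is $\tilde O(\sqrt T)$, and this rate has been regarded as optimal. We show that under Gaussian noise it is not the right rate for either of the two classical problems. Bandit LQG has polylogarithmic regret on self-exciting systems, a class that contains almost every system of large enough state dimension. This holds even for non-quadratic separable costs. Bandit LQR in dimension $d$ has minimax regret $\tilde\Theta(T^{d/(2d+2)})$. In both problems, an adversarial noise component of amplitude $\rho$ adds $\min\{\rho^4T,\sqrt T\}$ to the minimax regret for quadratic costs. The lower bounds hold for each fixed system and match the upper bounds up to logarithmic factors.

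## 1 Introduction

Linear-quadratic control concerns the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t, \tag{1.1}$$
with Gaussian perturbations $w_t,e_t$ and costs $y_t^\top Q_ty_t+u_t^\top R_tu_t$. In the Linear Quadratic Regulator (LQR) problem the state is measured exactly. In the Linear Quadratic Gaussian (LQG) problem it is measured through noise. In the online versions, an adversary picks the costs, and the learner is compared with the best controller in hindsight.

When each cost function is revealed after its round, polylogarithmic regret is possible [1, 15, 17]. Under *bandit feedback*, only the incurred value is revealed. Sun, Newman and Hazan [20] obtained $\tilde O(\sqrt T)$ regret for bandit LQR and LQG with semi-adversarial noise. Later work extended this bound to adversarial noise [18] and to non-quadratic costs [19].

The case for the optimality of $\sqrt T$ rests on Shamir's lower bound [14] for bandit optimization without dynamics. In that problem, the query point moves only when the learner pays to move it. In a control system, the noise moves the query point in every round, and the comparator pays for this motion as well. This leaves the following question.

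> **For a given LQG or LQR system, how much regret does bandit feedback actually cause?**

The answer depends on whether the optimal controllers keep the pair $(y_t,u_t)$ out of every hyperplane. We call such systems *self-exciting*. LQR systems are never self-exciting, while broad classes of LQG systems are (Proposition 2.7). Let $\rho\in[0,1]$ bound the adversarial component of the noise.

**Theorem 1.1 (Minimax rates).** *Under Assumptions 2.1–2.4, the minimax regret of each fixed system below is as follows, up to factors polylogarithmic in $T$.*

| System | Quadratic costs | Separable, smooth, strongly convex costs |
|---|---|---|
| Self-exciting LQG | $1+\min\{\rho^4T,\sqrt T\}$ | $1+\min\{\rho^2T,\sqrt T\}$ |
| LQR, $A$ invertible, $B\ne0$ | $T^{d_x/(2d_x+2)}+\min\{\rho^4T,\sqrt T\}$ | $\sqrt T$ |

To our knowledge, the best previous bound in all four cells was $\tilde O(\sqrt T)$, even at $\rho=0$ [5, 18, 19, 20].

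At $\rho=0$, bandit feedback on a self-exciting system is therefore as good as full information, up to logarithmic factors. The scalar case already shows the contrast with LQR. A scalar plant with $A,B\ne0$ has regret $\tilde\Theta(T^{1/4})$ when its state is measured exactly. With any fixed amount of Gaussian sensor noise, its regret is $\tilde O(1)$.

### 1.1 Related work

**Bandit control.** Gradu et al. [8] and Cassel and Koren [5] introduced the problem. Our model is that of Sun et al. [20], with a Gaussian stochastic component. We use the delayed updates of [8, 20]. The policy class is due to Simchowitz et al. [17], as is the idea of keeping a negative term in the regret bound to absorb gradient errors. For large $\rho$ we use the action-space estimator of Ghai et al. [7], and recover the known $\sqrt T$ rate.

**Free exploration.** Random contexts can make exploration unnecessary in stochastic bandits [3, 10]. Wu et al. [21] explore at times when exploration happens to be cheap. In adaptive control, excitation by the optimal controller can give logarithmic regret [4, 11], and its absence can force $\sqrt T$ regret [16, 22]. Liu [12, 13] classifies minimax rates for structured adaptive LQR and for adaptive LQG. These control results concern the estimation of fixed unknown dynamics. Here the unknown object is a cost function that the adversary may replace in every round.

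### 1.2 Notations and organization

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or a sequence of matrices. Convolution is $(M*n)_t=\sum_{j\ge0}M^{[j]}n_{t-j}$.

Constants in $\lesssim$ and $O(\cdot)$ may depend on the system, the cost class and the radius of the policy class, but never on $T$ or $\rho$. The symbol $\ell\ge1$ denotes a polylogarithmic factor that may change between occurrences. We take $T$ large.

A quantity is *negligible* if its $L^p$ norm is $O(T^{-j})$ for all fixed $p,j$, uniformly over rounds. Such terms are only multiplied by factors whose moments are polynomial in $T$. We drop them from inequalities once they have been identified.

**Organization.** Section 2 sets up the problem and Section 3 gives a generic controller. Section 4 specializes it to LQG and LQR, and Section 5 states the lower bounds. Appendices A–D contain the proofs.

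## 2 The Bandit LQG Problem

The system (1.1) starts from $x_1=0$. Its state, control and output have dimensions $d_x,d_u,d_y$. In round $t$ the learner sees $y_t$, plays $u_t$, and is told the number $c_t(z_t)$, where $z_t=(y_t,u_t)$.

*Nature's $y$*, denoted $n_t$, is the output that would have occurred under zero control. We set $n_t=0$ for $t\le0$. Define the Markov operator from controls to $z$ by $G^{[0]}=\binom{0}{I}$ and $G^{[i]}=\binom{CA^{i-1}B}{0}$ for $i\ge1$. Then
$$z_t=(n_t,0)+(G*u)_t,$$
so the learner can compute $n_t$ before choosing $u_t$.

### 2.1 Assumptions

**Assumption 2.1 (Stable system).** The matrices $A,B,C$ are known, and $A$ has spectral radius below one.

**Assumption 2.2 (Noise model).** Each of $w_t,e_t$ is the sum of a stochastic and an adversarial component. The stochastic components are independent, with known laws $\mathcal N(0,\Sigma_w)$ and $\mathcal N(0,\Sigma_e)$, where $\Sigma_w\succ0$ and $CC^\top+\Sigma_e\succ0$. The adversarial components have norm at most a known $\rho\in[0,1]$, which may depend on $T$.

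LQR is the case $C=I$, $\Sigma_e=0$. We will use the constant
$$\mu=\lambda_{\min}\Big(\frac{\lambda_{\min}(\Sigma_w)}{(1+\|A\|_{\rm op})^2}\,CC^\top+\Sigma_e\Big)>0 .$$

**Assumption 2.3 (Cost model).** For known $0<\alpha<\beta$, each $c_t$ is twice continuously differentiable, with $2\alpha I\preceq\nabla^2c_t\preceq2\beta I$ and $|c_t(0)|,|\nabla c_t(0)|\le\beta$.

Such a cost is *separable* if it is a function of $y$ plus a function of $u$. It is *quadratic* if $c_t(z)=z^\top W_tz$ with $W_t$ in
$$\mathcal W=\{\operatorname{diag}(Q,R):\ \alpha I\preceq Q,R\preceq\beta I\}.$$
This is the cost class of [20]. We put $k=2$ for quadratic costs and $k=1$ otherwise.

**Assumption 2.4 (Adversary).** The costs and the adversarial noise are fixed before the first round.

### 2.2 Disturbance response controllers

**Definition 2.5 (Policy class [17]).** The disturbance response controller $M$ plays $u^M_t=(M*n)_t$. Its trajectory is $z_t^M=(n_t,0)+Z_tM$, where $Z_tM=(G*M*n)_t$. The class $\mathcal M$ consists of all $M$ of length $H$ with $\sum_j\|M^{[j]}\|_{\rm op}\le R_{\mathcal M}$.

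We measure performance by
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(z_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(z_t^M).$$
The *minimax regret* $\mathfrak R_T$ is the larger of $1$ and $\inf\sup\mathbb E[\mathrm{Regret}_T]$. The infimum is over all learners and the supremum is over all adversaries.

Bars denote stationary versions. Thus $\bar n_t,\bar Z_t,\bar z_t^M$ are generated by the stochastic noise alone, running since time $-\infty$. They are defined for every square-summable $M$.

For block-diagonal $W\succ0$, let $M_W$ minimize $\mathbb E[(\bar z^M_0)^\top W\bar z_0^M]$. This is the classical LQG controller. Its coefficients decay geometrically, uniformly over $\mathcal W$ (Appendix A.2). We take
$$\log^2T\le H\le\operatorname{polylog}T,\qquad R_{\mathcal M}\ge1+\max_{W\in\mathcal W}\sum_j\|M_W^{[j]}\|_{\rm op},$$
with $R_{\mathcal M}$ constant. Then $\mathcal M$ contains all these controllers up to negligible error. Our upper bounds also hold against any smaller class.

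### 2.3 Self-exciting systems

**Definition 2.6 (Excitation).** The excitation of $M$ is $\lambda(M)=\lambda_{\min}(\operatorname{Cov}\bar z_0^M)$. A system is *self-exciting* if $\lambda(M_W)>0$ for every $W\in\mathcal W$.

Let $L$ be the steady-state Kalman gain. Call a system *regular* if $A$ is invertible, $B$ has full column rank, $(A,C)$ is observable, and $\Sigma_e\succ0$.

**Proposition 2.7 (Sources of self-excitation).** *The following systems are self-exciting for all $\alpha,\beta$.*

1. *Every regular system in which $C$ has full column rank.*
2. *Every regular single-input system for which $(A,L)$ is controllable.*
3. *For $d_x\ge(d_y+d_u)^2$ and any fixed $C\ne0$ and $\Sigma_e\succ0$, the system given by Lebesgue-almost every admissible $(A,B,\Sigma_w)$.*

### 2.4 Approach and technical challenges

If $z_t$ is a nondegenerate Gaussian vector, Stein's identity turns one cost value into a gradient estimate, with no added exploration. The difficulty is that adversarial costs can drive the iterates through degenerate policies. We explore only in those rounds. A degenerate policy is far from an exciting comparator, so a negative term in the regret bound pays for the exploration.

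In LQR every optimal policy is degenerate, since $u_t=-Kx_t$. However, a quadratic cost is homogeneous, so a query of size $r$ reveals as much as a query of size one. The state falls within distance $r$ of the origin with probability of order $r^{d_x}$. Exploring only then costs $Tr^{d_x+2}$ and gives estimates of variance $r^{-d_x}$. Balancing these two terms gives the exponent in Theorem 1.1.

For the lower bounds in $\rho$, the adversary uses its own share of the noise to estimate polynomials of the optimal trajectory without bias. It can then plant a cost perturbation whose conditional mean vanishes along that trajectory, although its gradient there does not.

## 3 Delayed Gradient Descent with Optional Exploration

### 3.1 Setting and working assumptions

Let $\mathcal F_t$ be generated by $w_{1:t-1}$, $e_{1:t}$ and the learner's randomness through round $t$. Put $m=2H$. We write $\mathbb E_t$ and $\operatorname{Cov}_t$ for expectation and covariance given $\mathcal F_{t-m}$.

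A *rule* supplies an exploratory input $\xi_t$ and a gradient estimate $g_t$ in each round. Both are zero for $t\le2m$.

**Assumption 3.1 (Admissible rule).** Both $\xi_t$ and $g_t$ are $\mathcal F_t$-measurable, and $g_t$ is square integrable. Every fixed moment of $\xi_t$ is at most $\ell$. Given $\mathcal F_{t-1}$ and the entire system noise, $\xi_t$ has mean zero.

### 3.2 Algorithm specification and regret guarantee

**Algorithm 1.** Set $M_1=\dots=M_m=0$ and $\eta_t=2/(\alpha\mu t)$. For $t=1,\dots,T$:

1. Observe $y_t$ and compute $n_t$.
2. Play $u_t=u^0_t+\xi_t$, where $u_t^0=(M_t*n)_t$.
3. Observe $c_t(z_t)$ and form $g_t$.
4. Let $M_{t+m}$ be the Euclidean projection of $M_{t+m-1}-\eta_tg_t$ onto $\mathcal M$.

The delay makes $M_1,\dots,M_t$ measurable with respect to $\mathcal F_{t-m}$. Define the bias and the distance to a comparator by
$$b_t=\mathbb E_t[g_t-Z_t^\top\nabla c_t(z_t)],\qquad D_t(M)=\mathbb E_t|z_t-z_t^M|^2 .$$

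**Theorem 3.2 (Regret inequality).** *For every admissible rule and every fixed $M\in\mathcal M$,*
$$\mathbb E\sum_{t}\big[c_t(z_t)-c_t(z^M_t)\big]\le\ell+\sum_{t>2m}\mathbb E\Big[\ell\Big(\frac{\|g_t\|^2}{t}+\|b_t\|^2+|\xi_t|^2\Big)-\frac\alpha2D_t(M)\Big]. \tag{3.1}$$

## 4 Bandit Controller: LQG and LQR Systems

Let $z_t^0=(y^0_t,u^0_t)=(n_t,0)+(G*u^0)_t$ be the trajectory with the exploratory inputs removed. Given $\mathcal F_{t-m}$, it is Gaussian. The covariances
$$S_t^0=\operatorname{Cov}_t(z_t^0),\qquad\Gamma_t(N)=\operatorname{Cov}_t(z_t^0,Z_tN)$$
are computable from the system and $M_1,\dots,M_t$. Our two main rules form a symmetric matrix $\widehat W_t$ and define $g_t$ by
$$\langle g_t,N\rangle=2\operatorname{tr}\big(\widehat W_t\Gamma_t(N)\big)\quad\text{for all $N$ of length $H$.} \tag{4.1}$$

### 4.1 LQG systems: exploration on demand

**Rule G (parameter $\gamma$).** Let $\lambda_t=\lambda_{\min}(S^0_t)$. If $\lambda_t<t^{-\gamma}$, draw $\xi_t\sim\mathcal N(0,t^{-\gamma}I)$. Otherwise set $\xi_t=0$. With $S_t=\operatorname{Cov}_t(z_t)$, set
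$$\widehat W_t=\tfrac12c_t(z_t)\big(S_t^{-1}z_tz_t^\top S_t^{-1}-S_t^{-1}\big).$$

The first guarantee needs neither separability nor self-excitation.

**Theorem 4.1 (Comparator-dependent regret).** *Let $\rho=0$. Rule G with $\gamma=1/2$ guarantees, for every $M\in\mathcal M$,*
$$\mathbb E\sum_t\big[c_t(z_t)-c_t(z_t^M)\big]\le\tilde O\big(\min\{\sqrt T,\ 1/\lambda(M)\}\big).$$

**Theorem 4.2 (LQG regret).** *Let the system be self-exciting, let the costs be separable, and let $\rho^{2k}\le T^{-1/2}$. Rule G with $\gamma=1/10$ guarantees*
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(1+\rho^{2k}T).$$

### 4.2 LQR systems: exploration near the origin

Let $\mathsf z=(\mathsf y,\mathsf u)$ be uniform on the product of the unit balls of $\mathbb R^{d_x}$ and $\mathbb R^{d_u}$. The operator $\mathcal L(W)=\mathbb E[(\mathsf z^\top W\mathsf z)\,\mathsf z\mathsf z^\top]$ is positive definite on symmetric matrices. Put $\Lambda(z)=\mathcal L^{-1}(zz^\top)$.

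Let $f_t$ be the density of $\mathcal N(0,\operatorname{Cov}_t(y_t^0))$, and let $V_r$ be the volume of a ball of radius $r$ in $\mathbb R^{d_x}$.

**Rule R (parameters $r\le1$ and $q\le1/2$).** If $|y_t|>r$, set $\xi_t=0$. Otherwise draw a fresh copy of $\mathsf u$ and set
$$\xi_t=\begin{cases}r\mathsf u-u_t^0&\text{with probability }q\quad(\text{a probe}),\\ u_t^0-r\mathsf u&\text{with probability }q,\\0&\text{otherwise.}\end{cases}$$
Set
$$\widehat W_t=\mathbf 1\{\text{probe}\}\,\frac{c_t(z_t)\,\Lambda(z_t/r)}{q\,r^2\,V_r\,f_t(y_t)} .$$

**Theorem 4.3 (LQR regret).** *Consider an LQR system with quadratic costs. Rule R with $r=T^{-1/(2d_x+2)}$ and a sufficiently small $q=1/\operatorname{polylog}T$ guarantees*
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O\big(T^{d_x/(2d_x+2)}+\rho^4T\big).$$

### 4.3 Large adversarial components

For completeness, we recover the known rate within our assumptions.

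**Proposition 4.4.** *For $t>2m$, take $\xi_t\sim\mathcal N(0,T^{-1/2}I)$ and*
$$\langle g_t,N\rangle=\sqrt T\,c_t(z_t)\sum_{i=0}^{m-1}\langle\xi_{t-i},(N*n)_{t-i}\rangle .$$
*Then $\mathbb E[\mathrm{Regret}_T]\le\tilde O(\sqrt T)$ for every $\rho\le1$.*

## 5 Lower Bounds

**Theorem 5.1 (Adversarial noise).** *Suppose that the LQG controller for $W=I$ is nonzero. Then $\mathfrak R_T\ge\tilde\Omega(\min\{\rho^4T,\sqrt T\})$ for quadratic costs, and $\mathfrak R_T\ge\tilde\Omega(\min\{\rho^2T,\sqrt T\})$ for separable costs.*

**Theorem 5.2 (Lack of excitation).** *Suppose that $M_W\ne0$ and $\lambda(M_W)=0$ for some block-diagonal $W$ with $\alpha I\prec W\prec\beta I$. Then, even at $\rho=0$, $\mathfrak R_T\ge\tilde\Omega(T^{d_y/(2d_y+2)})$ for quadratic costs, and $\mathfrak R_T\ge\tilde\Omega(\sqrt T)$ for separable costs.*

These results complete Theorem 1.1. A self-exciting system has $M_I=M_{\alpha I}\neq0$, because $\lambda(0)=0$. In an LQR system with $A$ invertible and $B\ne0$, every optimal controller is $u=-Ky$ with $K\neq0$, so both lower bounds apply. The matching upper bounds are Theorems 4.2 and 4.3 and Proposition 4.4.

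## 6 Discussion and conclusion

Under Gaussian noise, self-excitation separates polylogarithmic from polynomial bandit regret. The dichotomy leaves out only those systems whose degenerate controllers are all zero or arise on the boundary of $\mathcal W$. For self-exciting systems with quadratic costs, the regret stays polylogarithmic up to $\rho=T^{-1/4}$ and reaches $\sqrt T$ at $\rho=T^{-1/8}$. For constant $\rho$, Theorem 5.1 shows that the rate of [20] is optimal system by system.

We assume known stable dynamics and a Gaussian stochastic component with known covariances. With unknown dynamics, LQR already has $\sqrt T$ regret for known costs [16]. Our constants depend on the system, in particular on $\min_W\lambda(M_W)$, and we have not optimized logarithmic factors.

Two questions remain. The first is the exact exponent for quadratic costs on partially observed systems that are not self-exciting. The second is the extension to unknown noise distributions.

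## Appendix A. Structure of the Optimal Controllers

### A.1 Covariance bounds

**Lemma A.1.** *For $1\le s<t$, the covariance of $(n_{s+1},\dots,n_t)$ given $\mathcal F_s$ is at least $\mu I$. For square-summable $N$,*
$$\mu\|N\|^2\le\mathbb E|(N*\bar n)_t|^2\le\mathbb E|\bar Z_tN|^2\lesssim\|N\|^2,\qquad\operatorname{tr}\operatorname{Cov}_t(Z_tN)\lesssim\|N\|^2 .$$

*Proof.* Given the uncontrolled state at time $s$, the map from the later uncontrolled states to the noises $w_i=x_{i+1}-Ax_i$ is an affine bijection. Its linear part has norm at most $1+\|A\|_{\rm op}$. Those states therefore have covariance at least $\lambda_{\min}(\Sigma_w)(1+\|A\|_{\rm op})^{-2}I$. This gives the first claim, and the same lower bound for every window of $\bar n$.

By stability, $\bar n$ has bounded spectral density and $G$ is summable. This bounds $\mathbb E|\bar Z_tN|^2$. Finally, $Z_tN$ and $\bar Z_tN$ have the same coefficients on the recent noise. ∎

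We use three further facts throughout.

First, let $t>m$ and hold the policies fixed. By stability and $H\ge\log^2T$, the noise and exploration up to round $t-m$ contribute negligibly to $z_t,z_t^0,z_t^M$ and $Z_t$. The adversarial noise contributes at most $\ell\rho$. Hence
$$|\mathbb E_tz_t|+|\mathbb E_tz^0_t|+\|\mathbb E_tZ_t\|\le\ell\rho+\text{negligible}. \tag{A.1}$$

Second, $\sqrt{\lambda_{\min}(\operatorname{Cov}X)}$ is the least standard deviation of a unit linear functional of $X$. Therefore
$$\Big|\sqrt{\lambda_{\min}(\operatorname{Cov}X)}-\sqrt{\lambda_{\min}(\operatorname{Cov}X')}\Big|^2\le\operatorname{tr}\operatorname{Cov}(X-X'). \tag{A.2}$$

Third, for jointly Gaussian $(z,X)$, Stein's identity gives
$$\mathbb E\langle\nabla c(z),X\rangle=\operatorname{tr}\big(\mathbb E[\nabla^2c(z)]\operatorname{Cov}(z,X)\big)+\langle\mathbb E\nabla c(z),\mathbb EX\rangle. \tag{A.3}$$

### A.2 The LQG controller

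We recall the classical solution [2, 9]. Since $A$ is stable and $\bar n$ has positive definite spectral density, there is a $\Pi\succ0$ with
$$L=\Pi C^\top(C\Pi C^\top+\Sigma_e)^{-1},\qquad\Pi=A(I-LC)\Pi A^\top+\Sigma_w, \tag{A.4}$$
such that $A(I-LC)$ is stable.

For $W=\operatorname{diag}(Q,R)\succ0$, the control Riccati equation has a unique stabilizing solution $P\succeq0$, which is continuous in $W$. Put $K=(R+B^\top PB)^{-1}B^\top PA$ and $A_K=A-BK$. Then $A_K$ is stable, and
$$P=A_K^\top PA_K+C^\top QC+K^\top RK,\qquad RK=B^\top PA_K. \tag{A.5}$$
If $(A,C)$ is observable, then $P\succ0$.

The optimal causal controller is $u_t=-K\hat x_t$, where
$$\hat x_t=A_K\hat x_{t-1}+L\tilde y_t=F\hat x_{t-1}+Ly_t,\qquad F=(I-LC)A_K.$$
The innovations $\tilde y_t=y_t-CA_K\hat x_{t-1}$ are independent, with nonsingular covariance. The closed loop is internally stable. By compactness of $\mathcal W$, the sequence $M_W$ is continuous in $W$ and decays geometrically at a uniform rate.

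**Lemma A.2.** *Suppose that $a^\top u_t=b^\top y_t$ almost surely in the stationary optimal loop. Then, as formal power series in $\zeta$,*
$$-a^\top K(I-\zeta F)^{-1}L=b^\top. \tag{A.6}$$

*Proof.* Let $X(\zeta)$ and $Y(\zeta)$ be the impulse responses from $\tilde y$ to $\hat x$ and to $y$. Then $X=(I-\zeta F)^{-1}LY$. Since the innovations are nondegenerate, the hypothesis gives $-a^\top KX=b^\top Y$. The series $Y$ has constant term $I$, so it can be cancelled. ∎

### A.3 Proof of Proposition 2.7

In a regular system $P\succ0$, so $K$ has full row rank. By (A.5), $A=(I+BR^{-1}B^\top P)A_K$, so $A_K$ is invertible. Also
$$\det(I-LC)=\det\Sigma_e/\det(C\Pi C^\top+\Sigma_e)\ne0 .$$
Thus $F$ is invertible.

Suppose $\lambda(M_W)=0$, so that $a^\top u_t=b^\top y_t$ for some $(a,b)\ne0$. By (A.6), $a^\top KF^jL=0$ for all $j\ge1$. By Cayley–Hamilton, $I$ is a linear combination of these powers of $F$. Hence $b^\top=-a^\top KL=0$ and $a\ne0$. Now $a^\top K\hat x_t=0$, and expanding $\hat x_t$ in the innovations gives
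$$a^\top KA_K^jL=0\quad\text{for all }j\ge0. \tag{A.7}$$
We rule this out in each case.

*Case 1.* Here $L$ has rank $d_x$, so $a^\top KL\ne0$.

*Case 2.* Here (A.7) says that $KA_K^jL=0$ for all $j$. By induction, $A_K^jL=A^jL$. Controllability then forces $K=0$, a contradiction.

*Case 3.* Almost every system is regular. We bound the dimension of the regular systems satisfying (A.7), using semialgebraic dimension theory [6].

Consider the triples $(X,v,v')\in\mathbb R^{d_x\times d_x}\times\mathbb R^{d_x}\times\mathbb R^{d_x}$ with $v^\top X^jv'=0$ for all $j\ge0$. Each has an $X$-invariant subspace that contains $v'$ and is orthogonal to $v$. If this subspace has dimension $i$, then choosing the subspace, $X$, $v'$ and $v$ takes
$$i(d_x-i)+\big(d_x^2-i(d_x-i)\big)+i+(d_x-i)=d_x^2+d_x$$
parameters. These triples therefore have codimension at least $d_x$.

Fix $W\succ0$, $a\ne0$ and a nonzero row $c^\top$ of $C$. The map $(A,B,\Sigma_w)\mapsto(A_K,K,\Pi)$ is semialgebraic, between spaces of equal dimension. It is injective on regular systems. Indeed, (A.5) recovers $P$ and then $B$, next $A=A_K+BK$, and (A.4) recovers $\Sigma_w$.

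The map $(A_K,K,\Pi)\mapsto(A_K,K^\top a,\Pi c)$ is a linear surjection. Since $\Pi c$ lies in the range of $L$, condition (A.7) places this image among the triples above. So for fixed $(W,a)$, the bad systems have codimension at least $d_x$.

The pair $(W,a)$ has at most $d_y^2+d_u^2+d_u<d_x$ coordinates, and (A.7) is jointly semialgebraic in all variables. The union of the bad sets over $(W,a)$ therefore has positive codimension, and hence measure zero. ∎

### A.4 The best policy in hindsight

Let $M^\circ$ minimize $J_T(M)=\frac1T\sum_t\mathbb Ec_t(z_t^M)$ over $\mathcal M$. This policy is deterministic.

**Lemma A.3.**

1. $\mathbb E\big[\sum_tc_t(z_t^{M^\circ})-\min_{M\in\mathcal M}\sum_tc_t(z_t^M)\big]\le\ell$.
2. *If the costs are separable, then $\|M^\circ-M_W\|\le\ell(\rho^k+1/T)$ for some $W\in\mathcal W$.*

*Proof.* (1) Put $p=\sum_tZ_t^\top\nabla c_t(z_t^{M^\circ})$ and $X=\sum_tZ_t^\top Z_t$. Lemma A.1 gives $\mathbb EX\succeq\frac12\mu TI$. For $M\in\mathcal M$ and $N=M-M^\circ$, optimality gives $\langle\mathbb Ep,N\rangle\ge0$. Let
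$$V=\|p-\mathbb Ep\|+\alpha\operatorname{diam}(\mathcal M)\|X-\mathbb EX\| .$$
By strong convexity,
$$\sum_t\big[c_t(z_t^{M^\circ})-c_t(z_t^M)\big]\le-\langle p,N\rangle-\alpha\langle N,XN\rangle\le V\|N\|-\frac{\alpha\mu T}2\|N\|^2\le\frac{V^2}{2\alpha\mu T}.$$
Up to negligible error, each summand of $p$ and $X$ depends only on the last $m$ rounds of noise. Hence $\mathbb EV^2\le\ell T$.

(2) Put $\bar c=\frac1T\sum_tc_t$ and $J(M)=\mathbb E\bar c(\bar z_0^M)$. By Lemma A.1, $J$ is smooth and strongly convex on square-summable sequences. Let $M^\infty$ be its minimizer and put $W=\frac12\mathbb E\nabla^2\bar c(\bar z_0^{M^\infty})$. Separability gives $W\in\mathcal W$. By (A.3), for every $N$,
$$0=\langle\nabla J(M^\infty),N\rangle=2\,\mathbb E\langle W\bar z_0^{M^\infty},\bar Z_0N\rangle .$$
This is the optimality condition for $M_W$, so $M^\infty=M_W$. Let $M'\in\mathcal M$ be its truncation to length $H$. Then $M'-M_W$ and $\nabla J(M')$ are negligible.

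For $t>m$, the pair $(z_t^{M'},Z_t)$ differs from its stationary version by a deterministic shift of size at most $\ell\rho$ and a negligible term. The shift changes $\mathbb E[Z_t^\top\nabla c_t(z_t^{M'})]$ by at most $\ell\rho$. For quadratic costs the terms linear in the shift have mean zero, so the change is at most $\ell\rho^2$. Thus $\|\nabla J_T(M')\|\le\ell(\rho^k+1/T)$.

Finally, $J_T$ is $\alpha\mu$-strongly convex and $J_T(M^\circ)\le J_T(M')$. Hence $\|M^\circ-M'\|\lesssim\|\nabla J_T(M')\|$. ∎

By part 1, it suffices to prove each upper bound against $M^\circ$.

## Appendix B. Proof of the Regret Inequality

The first $2m$ rounds contribute at most $\ell$. For $t>2m$, strong convexity gives
$$c_t(z_t)-c_t(z_t^M)\le\big\langle\nabla c_t(z_t),\ (z_t-z_t^0)+(z_t^0-z_t^{M_t})+Z_t(M_t-M)\big\rangle-\alpha|z_t-z_t^M|^2. \tag{B.1}$$
We bound the three inner products in turn.

**Exploration.** We have $z_t-z_t^0=(G*\xi)_t$, so
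$$\sum_t\mathbb E|z_t-z_t^0|^2\lesssim\sum_t\mathbb E|\xi_t|^2. \tag{B.2}$$
Replacing $\nabla c_t(z_t)$ by $\nabla c_t(z_t^0)$ changes the first inner product by at most $2\beta|z_t-z_t^0|^2$. The vector $z^0_t$ is determined by $\mathcal F_{t-m}$ and the system noise. By Assumption 3.1, the inputs $\xi_s$ with $s>t-m$ then contribute zero in expectation. The earlier inputs contribute negligibly.

**Movement.** We have $z_t^0-z_t^{M_t}=\sum_iG^{[i]}((M_{t-i}-M_t)*n)_{t-i}$. Each update moves the policy by at most $\eta_s\|g_s\|$, and $\sum_ii\|G^{[i]}\|<\infty$. By Hölder's inequality, the second inner products have total expectation at most
$$\ell\sum_s\eta_s(\mathbb E\|g_s\|^2)^{1/2}\le\ell+\ell\sum_s\frac{\mathbb E\|g_s\|^2}{s} .$$

**Descent.** Since $M_t$ is $\mathcal F_{t-m}$-measurable, the third inner product has expectation $\mathbb E\langle g_t-b_t,M_t-M\rangle$. Put $\widetilde M_t=M_{t+m-1}$. Projection is nonexpansive, so
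$$\langle g_t,\widetilde M_t-M\rangle\le\frac{\|\widetilde M_t-M\|^2-\|\widetilde M_{t+1}-M\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2 .$$
The coefficient $1/(2\eta_t)$ grows by $\alpha\mu/4$ per round. The fractions therefore sum to at most $\frac{\alpha\mu}4\sum_{t>2m}\|M_t-M\|^2+O(m)$.

For $t>2m$ we also have
$$\langle g_t,M_t-\widetilde M_t\rangle\le\sum_{s=t-m+1}^{t-1}\eta_s\|g_s\|\|g_t\|\le\sum_{s=t-m+1}^{t-1}\big(\eta_s\|g_s\|^2+\eta_t\|g_t\|^2\big)$$
and
$$-\langle b_t,M_t-M\rangle\le\frac{\alpha\mu}4\|M_t-M\|^2+\frac{\|b_t\|^2}{\alpha\mu}.$$

Finally, Assumption 3.1 and Lemma A.1 give
$$D_t(M)\ge\mathbb E_t|((M_t-M)*n)_t|^2\ge\mu\|M_t-M\|^2 .$$
The two terms with coefficient $\alpha\mu/4$ thus use up at most half of the negative term in (B.1). This proves (3.1). ∎

## Appendix C. Proofs of the Controller Regret Guarantees

### C.1 Gradient estimator for Rule G

Put $\nu_t=\max\{\lambda_t,t^{-\gamma}\}$, and note that $\nu_t\lesssim1$.

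**Lemma C.1.** *Let $t>2m$ and $\rho^2\le T^{-\gamma}$. Up to negligible terms,*
$$\mathbb E_t\|g_t\|^2\le\ell/\nu_t,\qquad\|b_t\|\le\ell\rho^k/\nu_t^2 .$$
*Moreover, if $M\in\mathcal M$ has $\lambda(M)\ge1/T$ and $\lambda_t<\lambda(M)/4$, then $D_t(M)\ge\lambda(M)/5$.*

*Proof.* The exploration variances through round $t$ are $\mathcal F_{t-m}$-measurable. So $(z_t,Z_t)$ is conditionally Gaussian, and $z_t-z_t^0$ is conditionally independent of the system noise. In particular, $S_t\succeq S_t^0$ and $\Gamma_t(N)=\operatorname{Cov}_t(z_t,Z_tN)$.

If the rule explores in round $t$, the newest system noise and $\xi_t$ alone give
$$\operatorname{Var}_t(b^\top y_t+a^\top u_t)\ge\mu\big|b+(M_t^{[0]})^\top a\big|^2+t^{-\gamma}|a|^2\gtrsim t^{-\gamma}(|a|^2+|b|^2).$$
Hence $\lambda_{\min}(S_t)\gtrsim\nu_t$ in every round.

*Second moment.* Put $\hat z=S_t^{-1/2}z_t$. It has identity covariance, and its mean has norm at most $\ell$ by (A.1). Also $\|S_t^{-1/2}\Gamma_t(N)\|^2\le\operatorname{tr}\operatorname{Cov}_t(Z_tN)\lesssim\|N\|^2$. Therefore
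$$\|g_t\|\lesssim\nu_t^{-1/2}\,|c_t(z_t)|\,\|\hat z\hat z^\top-I\| .$$
Since $c_t$ grows at most quadratically, the first bound follows.

*Bias.* Put $v=\mathbb E_tz_t$ and $p=\mathbb E_t\nabla c_t(z_t)$. Gaussian integration by parts gives
$$2\,\mathbb E_t\widehat W_t=\mathbb E_t\nabla^2c_t(z_t)+S_t^{-1}vp^\top+pv^\top S_t^{-1}+\mathbb E_t[c_t(z_t)]\,S_t^{-1}vv^\top S_t^{-1}.$$
Comparing (4.1) with (A.3), and using (A.1), we get
$$\|b_t\|\le\ell\big(\rho|p|/\nu_t+\rho^2/\nu_t^2\big).$$
In general $|p|\le\ell$. For quadratic costs, $|p|=2|W_tv|\le\ell\rho$.

*Distance.* The matrices $\operatorname{Cov}_t(z_t^M)$ and $\operatorname{Cov}(\bar z_0^M)$ differ negligibly. Conditional independence gives $\operatorname{tr}\operatorname{Cov}_t(z_t^0-z_t^M)\le D_t(M)$. The claim follows from (A.2). ∎

### C.2 Regret analysis for Rule G

*Proof of Theorem 4.1.* Here $b_t$ is negligible and $\mathbb E_t|\xi_t|^2\lesssim1/(t\nu_t)$. The conditional expectation of the $t$-th summand of (3.1) is thus at most
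$$\frac{\ell}{t\nu_t}-\frac\alpha2D_t(M).$$
This is always at most $\ell/\sqrt t$, which gives the $\sqrt T$ bound.

For the other bound we may assume $\lambda=\lambda(M)\ge1/T$. If $\lambda_t\ge\lambda/4$, the summand is at most $4\ell/(t\lambda)$. Otherwise, by Lemma C.1, it is at most
$$\frac{\ell}{\sqrt t}-\frac{\alpha\lambda}{10}\le\frac{5\ell^2}{2\alpha\lambda t}.$$
Summing over $t$ finishes the proof. ∎

*Proof of Theorem 4.2.* By compactness, $\min_{W\in\mathcal W}\lambda(M_W)>0$. Lemma A.3 and (A.2) then give $\lambda:=\lambda(M^\circ)\gtrsim1$. Lemma C.1 applies because $\rho\le T^{-1/8}$. With $M=M^\circ$, the conditional expectation of the $t$-th summand of (3.1) is at most
$$\ell\Big(\frac1{t\nu_t}+\frac{\rho^{2k}}{\nu_t^4}+t^{-1/10}\,\mathbf 1\{\lambda_t<t^{-1/10}\}\Big)-\frac\alpha2D_t(M^\circ).$$
Since $\nu_t\ge t^{-1/10}$ and $\rho^{2k}\le t^{-1/2}$, the positive part is at most $3\ell t^{-1/10}$.

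After polylogarithmically many rounds, $3\ell t^{-1/10}\le\alpha\lambda/10$ and $t^{-1/10}\le\lambda/4$. From then on, a round with $\lambda_t<\lambda/4$ contributes at most zero. Every other round has no exploration and contributes at most $\ell(1/t+\rho^{2k})$. ∎

### C.3 Gradient estimator for Rule R

Write $d=d_x$. In this subsection and the next, no factor $\ell$ depends on $q$.

**Lemma C.2.** *For $t>2m$, up to negligible terms,*
$$\mathbb E_t\|g_t\|^2\lesssim\frac1{qr^d},\qquad\|b_t\|^2\le\ell\big(\rho^4+\mathbb E_t|z_t-z_t^0|^2\big).$$

*Proof.* Let $p_t$ be the conditional density of $y_t$. The conditional density of $y_t^0$ is $f_t(\cdot-v)$, where $v=\mathbb E_ty^0_t$.

Each of $y_t$ and $y_t^0$ is the stochastic part of $w_{t-1}$ plus an $\mathcal F_{t-1}$-measurable vector. The density of that stochastic part is bounded and Lipschitz. Hence
$$p_t\lesssim1,\qquad|p_t(y)-f_t(y-v)|\lesssim\mathbb E_t|z_t-z_t^0| .$$
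The covariance of $f_t$ is bounded, and it is at least $\Sigma_w$. So $f_t\gtrsim1$ on the unit ball, and $f_t$ has bounded second derivatives.

A probe has probability $O(qr^d)$. During a probe, $|z_t|\le2r$ and $\|\widehat W_t\|\lesssim1/(qr^d)$. Since $\|\Gamma_t(N)\|\lesssim\|N\|$, the first bound follows.

For the bias, a change of variables gives
$$\mathbb E_t\widehat W_t=\mathbb E_{\mathsf z}\Big[(\mathsf z^\top W_t\mathsf z)\,\Lambda(\mathsf z)\,\frac{p_t(r\mathsf y)}{f_t(r\mathsf y)}\Big].$$
Without the density ratio, this would equal $W_t$. The law of $\mathsf z$ and all factors other than $p_t$ are even, so we may replace $p_t$ by its even part. The even part of $f_t(\cdot-v)$ is within $O(|v|^2)$ of $f_t$. Hence
$$\|\mathbb E_t\widehat W_t-W_t\|\lesssim|v|^2+\mathbb E_t|z_t-z_t^0| .$$
On the other hand,
$$\mathbb E_t\langle\nabla c_t(z_t),Z_tN\rangle=2\operatorname{tr}(W_t\Gamma_t(N))+2\langle W_t\mathbb E_tz_t^0,\mathbb E_tZ_tN\rangle+2\,\mathbb E_t\langle W_t(z_t-z_t^0),Z_tN\rangle .$$
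The bound on $b_t$ follows from (4.1), (A.1) and Cauchy–Schwarz. ∎

### C.4 Regret analysis for Rule R

*Proof of Theorem 4.3.* Take $M=M^\circ$. Let $W$ be as in Lemma A.3, and let $K$ be its LQR gain. As a filter, $M_W$ implements $u=-Ky$ for every input sequence $n$. Therefore
$$u_t^M+Ky_t^M=[K\ \ I]\,Z_t(M-M_W),$$
and the $L^2$ norm of this vector is at most $\ell(\rho^2+1/T)$.

Since $\xi_t$ is conditionally centered,
$$\mathbb E|u_t^0+Ky_t|^2\le\mathbb E|u_t+Ky_t|^2\le\ell\big(\mathbb ED_t(M)+\rho^4+T^{-2}\big).$$
When $\xi_t\ne0$ we have $|y_t|\le r$, and so $|\xi_t|\lesssim r+|u_t^0+Ky_t|$. Also $\mathbb P(|y_t|\le r)\lesssim r^d$. Thus
$$\mathbb E|\xi_t|^2\le\ell q\big(r^{d+2}+\mathbb ED_t(M)+\rho^4+T^{-2}\big).$$
Substituting this, Lemma C.2 and (B.2) into (3.1), we obtain
$$\mathbb E[\mathrm{Regret}_T]\le\ell\Big(\frac1{qr^d}+Tr^{d+2}+\rho^4T\Big)+\Big(\ell q-\frac\alpha2\Big)\sum_{t>2m}\mathbb ED_t(M).$$
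Choose $q=1/\operatorname{polylog}T$ so that the last coefficient is nonpositive. Our choice of $r$ gives $r^{-d}=Tr^{d+2}=T^{d/(2d+2)}$. ∎

### C.5 Proof of Proposition 4.4

Let $t>3m$. Condition on $\mathcal F_{t-m}$ and the system noise, and integrate by parts in $\xi_{t-m+1},\dots,\xi_t$. This gives
$$\mathbb E_t\langle g_t,N\rangle=\mathbb E_t\Big\langle\nabla c_t(z_t),\sum_{i<m}G^{[i]}(N*n)_{t-i}\Big\rangle,$$
so $b_t$ is negligible. For $2m<t\le3m$, the same calculation gives $\mathbb E\|b_t\|^2\le\ell$. Also $\mathbb E\|g_t\|^2\le\ell\sqrt T$ and $\mathbb E|\xi_t|^2\lesssim T^{-1/2}$. Now apply Theorem 3.2 and Lemma A.3(1). ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Hidden cost perturbations

Fix a block-diagonal $W$ with $\alpha I\prec W\prec\beta I$. Let $M^*$ be the truncation of $M_W$ to length $H$. Put $z_t^*=(y_t^*,u_t^*)=z_t^{M^*}$ and $\bar z=(\bar y,\bar u)=\bar z_0^{M_W}$.

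Let $\phi$ and $h$ be polynomial maps from $\mathbb R^{d_y+d_u}$ to a common Euclidean space, with $\deg\phi\le2$ and $\deg h=j\le2$. Write $\phi'$ for the Jacobian of $\phi$, and define
$$\iota(v,z)=\frac{\langle h(v),\phi(z)\rangle^2}{|\phi(z)|^2},$$
with $\iota=0$ when $\phi(z)=0$.

**Lemma D.1.** *Suppose that the following conditions hold.*

- **(L1)** *For some constant $r_0>0$, the cost $z^\top Wz+\langle\theta,\phi(z)\rangle$ lies in the cost class whenever $|\theta|\le r_0$.*
- **(L2)** *For some geometrically decaying $N$, the number $\Upsilon=\mathbb E\langle h(\bar z),\phi'(\bar z)\bar Z_0N\rangle$ is positive.*
- **(L3)** *For some $r_1\in[0,1]$ and $r_2\in[1/T,1]$, whenever $t\ge2m$ and $|z_t^*|\le\log T$, uniformly in $z=(y,u)$,*
$$\iota(z_t^*,z)\le\ell\big(\mathbf 1\{|y|\le r_1\}+r_2^{-2}\min\{1,|z-z_t^*|^2\}\big)+\text{negligible}.$$
*Here $z_t^*$ is driven by Gaussian noise whose covariances are $\Sigma_w,\Sigma_e$ times a common factor in $[1,2]$.*

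*Then $\mathfrak R_T\ge\ell^{-1}\min\{\rho^{2j}T,\ r_1^{-d_y},\ r_2\sqrt T\}$, with the convention $\rho^0=1$.*

*Proof.* If $j\ge1$ we may assume $\rho\ge1/T$, since $\mathfrak R_T\ge1$. Put $\delta=\rho/\log T$ if $j\ge1$, and $\delta=0$ if $j=0$. Let $\epsilon\le\rho^j/\log^6T$ be a parameter. Call the rounds $2m,3m,4m,\dots$ *active*.

**Step 1: an ideal model.** Let $\chi$ be a uniform sign. Let the total noise $\Omega$ be Gaussian and independent of $\chi$, with covariances $(1+\delta^2)\Sigma_w$ and $(1+\delta^2)\Sigma_e$. This scaling does not change $M_W$. Put
$$h_t=h(z_t^*)\,\mathbf 1\{|z_t^*|\le\log T\}.$$
Given $(\chi,\Omega)$, draw vectors $\theta_t$ independently in the active rounds. Each has density $1+\chi\epsilon\langle h_t,\theta\rangle$ relative to the uniform law on the ball of radius $r_0$. Set $\theta_t=0$ in the other rounds. The costs are
$$c_t(z)=z^\top Wz+\langle\theta_t,\phi(z)\rangle .$$
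In active rounds, $\mathbb E[\theta_t\mid\chi,\Omega]=\kappa_0\chi\epsilon h_t$ for a constant $\kappa_0>0$.

**Step 2: an oblivious adversary imitates this model.** We construct a legal randomized adversary whose law of $(\chi,\Omega,\theta)$ is within negligible total variation of the ideal law. If $j=0$, it uses no adversarial noise and puts the constant $h$ in place of $h_t$.

Let $j\ge1$, and let $\omega$ be the stochastic noise. The adversary draws an independent copy $\omega'$ and adds $\delta\omega'$, so that $\Omega=\omega+\delta\omega'$. It knows the sequence
$$\hat\omega=(\delta+\delta^{-1})\,\omega'.$$
The difference $\hat\omega-\Omega=\delta^{-1}\omega'-\omega$ is uncorrelated with $\Omega$, and hence independent of it.

Let $\Phi_t$ be the linear map giving the contribution of the last $m$ rounds of noise to $z_t^*$. Since $h$ has degree at most two, the vector
$$\hat h_t=h(\Phi_t\hat\omega)-\mathbb Eh\big(\Phi_t(\hat\omega-\Omega)\big)+h(0)$$
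satisfies $\mathbb E[\hat h_t\mid\Omega]=h(\Phi_t\Omega)$. Reset $\hat h_t$ to zero if its norm exceeds $\rho^{-j}\log^5T$, which has negligible probability. The adversary samples $\theta_t$ with $\hat h_t$ in place of $h_t$. The bound on $\epsilon$ keeps the density positive.

The active rounds use disjoint noise windows, so the $\hat h_t$ are independent given $\Omega$. The density is affine in $\hat h_t$. Hence, given $(\chi,\Omega)$, the $\theta_t$ are independent with densities $1+\chi\epsilon\langle\mathbb E[\hat h_t\mid\Omega],\theta\rangle$. The difference $\mathbb E[\hat h_t\mid\Omega]-h_t$ is negligible, which gives the total variation claim.

Finally, the adversary replaces $\delta\omega'$ by zero if any of its entries has norm above $\rho$. This event also has negligible probability. All of the adversary's choices are independent of $\omega$ and of the learner.

**Step 3: a pathwise lower bound.** Let $v_s$ be the projection of $u_s-u_s^*$ onto the ball of radius $T$. Put
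$$p_s=\sum_{t=s}^T(G^{[t-s]})^\top\nabla c_t(z^*_t).$$
Strong convexity and $z-z^*=G*(u-u^*)$ give
$$\begin{aligned}\sum_t\big[c_t(z_t)-c_t(z_t^*)\big]&\ge\sum_s\big(\langle p_s,u_s-u_s^*\rangle+\alpha|u_s-u_s^*|^2\big)\\&\ge\sum_s\Big(\langle p_s,v_s\rangle+\alpha|v_s|^2-\frac{|p_s|^2}{4\alpha}\mathbf 1\{|p_s|>2\alpha T\}\Big)=:Y_1 .\end{aligned}$$
The second inequality follows by minimizing along the ray through $v_s$.

Truncate $N$ to length $H$. For small $\kappa>0$, the policy $M^*-\chi\kappa N$ lies in $\mathcal M$. By smoothness, it improves on $M^*$ by at least
$$Y_2:=\sum_t\big(\chi\kappa\langle\nabla c_t(z_t^*),Z_tN\rangle-\beta\kappa^2|Z_tN|^2\big).$$
Thus $\mathrm{Regret}_T\ge Y_1+Y_2$. For every learner, $Y_1+Y_2$ has second moment polynomial in $T$ under both laws. By Step 2, we may compute its expectation in the ideal model, at negligible cost.

**Step 4: the comparator's gain.** Since $\chi$ is independent of $\Omega$, the base cost contributes nothing to the expected linear term in $Y_2$. Each active round contributes
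$$\kappa\kappa_0\epsilon\,\mathbb E\langle h_t,\phi'(z_t^*)Z_tN\rangle=\kappa\kappa_0\epsilon\,(\Upsilon+o(1)).$$
The quadratic terms total $O(\kappa^2T)$. Taking $\kappa$ to be a small constant multiple of $\epsilon/m$ gives
$$\mathbb EY_2\ge\epsilon^2T/\ell. \tag{D.1}$$

**Step 5: the learner's gain.** Split $p_s=p_s^0+p_s^1$ into the parts coming from the base cost and from the perturbation.

The optimality condition for $M_W$ says that $\sum_{i\ge0}(G^{[i]})^\top W\bar z^{M_W}_{s+i}$ is uncorrelated with $\bar n_t$ for every $t\le s$. For $2m<s\le T-m$, it follows that $\operatorname{Cov}(p_s^0,n_t)$ is negligible when $m<t\le s$. For $t\le m$ the same holds by stability.

Now $\operatorname{Cov}(n_{2:s})\succeq\mu I$. The remaining vector $n_1=e_1$ is independent of $n_{2:s}$ and does not enter $p^0_s$. So the Gaussian conditional mean $\mathbb E[p_s^0\mid n_{1:s}]$ is negligible for these $s$. For the other $3m$ values of $s$, its second moment is $O(1)$.

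In the ideal model, $v_s$ is a function of $n_{1:s}$ and of variables independent of $\Omega$. This is because each $h_t$ is a function of $n_{1:t}$. With $U=\sum_s\mathbb E|v_s|^2$, Young's inequality therefore gives
$$\sum_s\mathbb E\langle p_s^0,v_s\rangle\ge-\frac\alpha4U-\ell. \tag{D.2}$$

Let $\mathcal G_s$ be generated by all of $\Omega$, the learner's randomness, and the costs observed before round $s$. Put $\pi_s=\mathbb E[\chi\mid\mathcal G_s]$. For active $t\ge s$ we have $\mathbb E[\theta_t\mid\mathcal G_s]=\kappa_0\epsilon\pi_sh_t$. Hence $|\mathbb E[p_s^1\mid\mathcal G_s]|\le\ell\epsilon|\pi_s|$, and
$$\sum_s\mathbb E\langle p_s^1,v_s\rangle\ge-\frac\alpha4U-\ell\epsilon^2\sum_s\mathbb E\pi_s^2. \tag{D.3}$$

**Step 6: the learner's information.** Given $\mathcal G_t$, an active round reveals only $\langle\theta_t,\phi(z_t)\rangle$. By rotational symmetry of the ball, the likelihood of this observation is proportional to $1+\chi X_t$, where
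$$X_t=\epsilon\,\frac{\langle h_t,\phi(z_t)\rangle\,\langle\theta_t,\phi(z_t)\rangle}{|\phi(z_t)|^2},\qquad|X_t|\le\frac12 .$$
We set $X_t=0$ if $\phi(z_t)=0$ or if the round is inactive.

Bayes' rule gives $\pi_{t+1}=(\pi_t+X_t)/(1+\pi_tX_t)$, so $|\pi_{t+1}-\pi_t|\le2|X_t|$. Since $\pi$ is a martingale started at zero, $\mathbb E\pi_s^2\le4\sum_t\mathbb EX_t^2$.

The newest noise in $y_t$ is nondegenerate and independent of the past, so $\mathbb P(|y_t|\le r_1)\lesssim r_1^{d_y}$. Also
$$\sum_t\min\{1,|z_t-z^*_t|^2\}\lesssim\sum_s|v_s|^2 .$$
This follows from summability of $G$ if no projection in Step 3 is active. Otherwise the right side is at least $T^2$. By (L3),
$$\mathbb E\pi_s^2\le\ell\epsilon^2\big(Tr_1^{d_y}+U/r_2^2\big).$$

Combining this with (D.1)–(D.3) gives
$$\mathbb E[\mathrm{Regret}_T]\ge\frac{\epsilon^2T}\ell+\frac\alpha2U-\ell\epsilon^4T\big(Tr_1^{d_y}+U/r_2^2\big)-\ell .$$
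Take
$$\epsilon^2=\frac1{\ell'}\min\Big\{\rho^{2j},\ \frac1{Tr_1^{d_y}},\ \frac{r_2}{\sqrt T}\Big\}$$
for a large enough polylogarithmic $\ell'$. The right side is then at least $\epsilon^2T/(2\ell)-\ell$. Since also $\mathfrak R_T\ge1$, the lemma follows. ∎

### D.2 Proof of Theorem 5.1

In both cases we take $r_1=0$ and $r_2=1$. We always have $\iota(v,z)\le|h(v)|^2$. So for (L3) it suffices to show $\iota(v,z)\le\ell|z-v|^2$ when $|v|\le\log T$.

**Separable costs ($j=1$).** Take $W=\frac{\alpha+\beta}2I$ and
$$\phi(y,u)=(|u|^2,\ u),\qquad h(y,u)=(1,\ -u).$$
Condition (L1) is clear. For $v=(y',u')$, we have $\langle h(v),\phi(z)\rangle=\langle u-u',u\rangle$. Hence $\iota(v,z)\le|u-u'|^2$, which gives (L3). With $N=M_W$, we get $\Upsilon=\mathbb E|\bar u|^2>0$.

**Quadratic costs ($j=2$).** Take $W=\frac{\alpha+\beta}2\operatorname{diag}(I,\tau I)$ with $\tau$ near one, and
$$\phi(y,u)=(|y|^2,\ |u|^2),\qquad h(y,u)=(-|u|^2,\ |y|^2).$$
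Condition (L1) is again clear.

The map $\phi/|\phi|$ is homogeneous of degree zero and Lipschitz on the unit sphere. Moreover, $\langle h(v),\phi(v)\rangle=0$, and
$$\Big|\frac z{|z|}-\frac v{|v|}\Big|\le\frac{2|z-v|}{|v|}.$$
Therefore $\iota(v,z)\lesssim|v|^2|z-v|^2$, which gives (L3).

For $N=M_W$ we have $\bar Z_0N=(\bar y-\bar n_0,\bar u)$, so
$$\Upsilon(\tau)=2\,\mathbb E\big[|\bar u|^2\langle\bar y,\bar n_0\rangle\big].$$
It remains to choose $\tau$ so that this is nonzero. Up to scaling and an additive constant, the stationary cost is
$$\langle M,(\mathcal A_y+\tau\mathcal A_u)M\rangle+2\langle p,M\rangle,$$
with bounded operators $\mathcal A_y\succeq0$ and $\mathcal A_u\succeq\mu I$. Thus $M_W=-(\mathcal A_y+\tau\mathcal A_u)^{-1}p$. The hypothesis $M_I\ne0$ gives $p\ne0$.

It follows that $\Upsilon$ is analytic on $(0,\infty)$, and
$$\lim_{\tau\to\infty}\tau^2\,\Upsilon(\tau)=2\,\mathbb E\big[|((\mathcal A_u^{-1}p)*\bar n)_0|^2\,|\bar n_0|^2\big]>0 .$$
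The zeros of $\Upsilon$ are therefore isolated. Pick $\tau$ near one with $\Upsilon(\tau)\ne0$, and change the sign of $N$ if necessary. This gives (L2).

Lemma D.1 now proves both claims. ∎

### D.3 Proof of Theorem 5.2

There is a nonzero linear form $l_1(y,u)=a^\top u-b^\top y$ with $l_1(\bar z)=0$ almost surely. Since $\operatorname{Cov}\bar y\succ0$, we have $a\ne0$.

If $b\ne0$, put $l_2(y,u)=a^\top u+b^\top y$. If $b=0$, let $l_2$ be a coordinate of $u$ that has positive variance under $M_W$. Such a coordinate exists because $M_W\ne0$. In both cases $\mathbb El_2(\bar z)^2>0$, and $l_1l_2$ is a quadratic form with no cross terms between $y$ and $u$.

We apply Lemma D.1 with $j=0$ and with $h$ equal to the first standard basis vector. Take
$$\phi=(l_1l_2,\ |z|^2)\ \text{ for quadratic costs},\qquad\phi=(l_1l_2,\ |z|^2,\ 1)\ \text{ for separable costs}.$$
Condition (L1) holds in both cases.

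For (L2), add the input $v_t=a\,l_2(\bar z_t^{M_W})$ to the controls of the optimal loop, and keep the recursion $\hat x_t=F\hat x_{t-1}+Ly_t$ unchanged. By internal stability, the resulting change in the controls is $N*\bar n$ for some geometrically decaying $N$. The change $(\Delta y,\Delta u)=\bar ZN$ satisfies, in terms of impulse responses,
$$\Delta u=-K(I-\zeta F)^{-1}L\,\Delta y+v .$$
By (A.6), $l_1(\bar Z_tN)=a^\top v_t$. Since $l_1(\bar z)=0$,
$$\Upsilon=\mathbb E\big[l_2(\bar z)\,l_1(\bar Z_0N)\big]=|a|^2\,\mathbb El_2(\bar z)^2>0 .$$

For (L3), note that $l_1(z_t^*)$ is negligible. So $|l_1(z)|\lesssim|z-z_t^*|$ up to a negligible term.

For separable costs, $\iota\lesssim\min\{1,l_1(z)^2\}$. Thus (L3) holds with $r_1=0$ and $r_2=1$, and $\mathfrak R_T\ge\sqrt T/\ell$.

For quadratic costs, $\iota\lesssim\min\{1,\ l_1(z)^2/|z|^2\}$. Thus (L3) holds with $r_1=r_2=r=T^{-1/(2d_y+2)}$, and
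$$\mathfrak R_T\ge\ell^{-1}\min\{r^{-d_y},\ r\sqrt T\}=\ell^{-1}\,T^{d_y/(2d_y+2)}. \qquad∎$$
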